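# Confidence Decision Trees with Depth-Free Guarantees and Amortized Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming decision tree learner splits a leaf once it can certify that the chosen split has nearly maximal gain. De Rosa's C-Tree does this for the entropy, the Gini index and the Kearns–Mansour index, and guarantees that a random example meets a $\tau$-suboptimal split with probability at most $\delta$. It may spend more than $\tau^{-2}$ examples at every node, and this cost grows with depth and time. We obtain the same guarantee, for the entire infinite tree, with a cost per leaf that depends on neither. With $d$ attributes the cost is $O(\tau^{-2}\ln(d/\delta))$ for the Gini index and the entropy, and $O(\tau^{-2}(\ln(d/\delta)+\ln\ln(1/\tau)))$ for the Kearns–Mansour index. These bounds are optimal even for a single split. For the first two criteria we also show that the $h$ nodes on the path of a random example together use only $\widetilde O(\tau^{-2}+h\tau^{-1})$ examples in expectation, instead of $\widetilde O(h\tau^{-2})$. This holds for every distribution, and is optimal up to logarithmic factors among learners that certify each leaf separately.

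## I. Introduction

A decision tree learned from a data stream grows one leaf at a time. Each leaf collects the examples that reach it, estimates the gains of the candidate splits, and commits to a split when the estimates are accurate enough. The confidence intervals for the gains therefore determine both how reliable the tree is and how fast it grows. The best known method of this kind is the Hoeffding tree [2].

De Rosa [1] derived confidence intervals for three splitting criteria and used them in an algorithm called C-Tree. At time $t$, a leaf of depth $h$ holding $m$ examples uses the interval of level
$$\frac{\delta}{(h+1)(h+2)\,t\,d\,m}.$$
The main guarantee [1, Theorem 4] is that a random example is routed via a $\tau$-suboptimal split with probability at most $\delta$. Unless one split is clearly ahead of all others, a leaf waits until the interval has half-width $\tau$ and then breaks the tie. This happens at every split if the attributes come in identical pairs, and it is frequent in practice [1], [3].

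We prove the same guarantee with fewer examples. The table gives orders of magnitude, with $L=\ln(d\min\{h,1/\tau\}/\delta)$. On a path of $h$ tie-breaks, C-Tree pays its cost per tie-break $h$ times.

| Criterion | C-Tree, each tie-break (at least) | This paper, worst leaf (optimal) | This paper, random path of $h$ nodes |
|---|---|---|---|
| Gini | $\tau^{-2}\ln\frac{dt}{\delta}$ | $\tau^{-2}\ln\frac d\delta$ | $(\tau^{-2}+h\tau^{-1})L$ |
| Entropy | $\tau^{-2}\ln^2\frac1\tau\,\ln\frac{dt}{\delta}$ | $\tau^{-2}\ln\frac d\delta$ | $(\tau^{-2}+h\tau^{-1}\ln\frac1\tau)L$ |
| Kearns–Mansour | $\tau^{-2}\ln\frac{dt}{\delta}$ | $\tau^{-2}(\ln\frac d\delta+\ln\ln\frac1\tau)$ | $h$ times the worst leaf |

The improvement rests on one quantity, which we call the *load* of a node. For the Gini index it is the best available gain plus $\tau$. The load controls the variance of all gain estimates at the node, so a node of load $\rho$ needs only about $\rho/\tau^2$ examples. Moreover, wherever a mistake is possible, a good split lowers a bounded potential by a constant fraction of the load. The loads of these nodes are therefore summable along a random path, however long it is. Giving each node a failure probability proportional to its load then replaces the union bound over depths.

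Section II reviews earlier work and Section III sets up the notation. Section IV gives the new confidence bounds. Section V presents the algorithm and our main result, Theorem 3. Section VI gives the lower bounds and Section VII lists open questions. Proofs are in the appendices.

## II. Related Work

Impurity gains are not sample averages, so Hoeffding's inequality does not apply to them directly. Rutkowski et al. [4] used McDiarmid's inequality instead, and Matuszyk et al. [5] changed the criterion. De Rosa [1] also controlled the bias of the estimates, and his paper is the closest to ours. Pham et al. [6] recently found the sharp bounded-difference constant of the Gini gain. In all these bounds the width is of order at least $m^{-1/2}$, whatever the gain. The tree-level bound of Domingos and Hulten [2] has no depth factor, but it assumes that a path ends at each level with a fixed probability. We need no such assumption.

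Amoukou, Mishra and Veloso [7] give anytime-valid tests that apply to non-stationary streams, which we do not treat. Their tests certify that a split improves on the unsplit leaf, rather than that it is nearly the best. They divide the failure probability among all nodes and candidates, and prove a commitment time of order $\Delta^{-2}$, up to logarithms, for advantage $\Delta$. Köbschall et al. [8] add a Rademacher complexity penalty to the Hoeffding test. Ta and Vu [9] find a $\tau$-optimal Gini split in $\widetilde O(1/\tau)$ *memory* while reading the whole stream. That is a different resource from the number of examples.

Several of our ingredients have precedents. Variance-dependent intervals for gains, based on normal approximation, appear in [10], [11], and variance-adaptive stopping for means appears in [12]. Bhattacharyya et al. [13] showed that empirical mutual information distinguishes $0$ from $\tau$ with $\widetilde O(1/\tau)$ examples, and Klusowski and Tian [14] use a related effect for regression stumps. Entropy concentration without a $\ln m$ factor is known for a fixed alphabet [15]. Taking square roots of cell frequencies is the device used in [1] for the Kearns–Mansour index. Impurity serves as a potential in the boosting analysis of Kearns and Mansour [16], and letting discoveries pay for further tests is the idea of $\alpha$-investing [17]. Our lower bounds use sequential change of measure [18] and the second moment method [19].

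To our knowledge, the depth-free guarantee, the amortized bound and the optimal rates for the three criteria are new.

## III. Decision Tree Learning

Examples $(\boldsymbol X_t,Y_t)\in\mathbb R^d\times\{0,1\}$ are i.i.d. from an arbitrary distribution. The class $\mathcal F$ of splits is any nonempty set of threshold tests $\mathbb I\{x_a\le\theta\}$. It may contain all of them. As in [1], the criterion $\Phi$ is the Gini index, the scaled entropy or the Kearns–Mansour index:
$$J(p)=2p(1-p),\qquad H_{1/2}(p)=-\tfrac p2\ln p-\tfrac{1-p}2\ln(1-p),\qquad Q(p)=\sqrt{p(1-p)}.$$
Let $\varphi(p,q)=(p+q)\Phi(p/(p+q))$, with $\varphi(0,0)=0$. This function is continuous, concave, homogeneous of degree one and nondecreasing in each argument.

A *table* is a nonnegative array $\mu=(\mu_{ky})_{k,y\in\{0,1\}}$ of total mass at most one. Its impurity, conditional impurity and gain are
$$I(\mu)=\varphi(\mu_{00}+\mu_{10},\,\mu_{01}+\mu_{11}),\qquad D(\mu)=\sum_k\varphi(\mu_{k0},\mu_{k1}),\qquad G=I-D.$$
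They satisfy $0\le G\le I\le\frac12$.

Write $\boldsymbol X\to i$ when $\boldsymbol X$ is routed through node $i$. The table $\mu_{i,F}$ has entries $\mathbb P(F(\boldsymbol X)=k,\,Y=y\mid\boldsymbol X\to i)$, and $\widehat\mu_{i,F}$ is its empirical version. Put
$$G_{i,F}=G(\mu_{i,F}),\qquad \widehat G_{i,F}=G(\widehat\mu_{i,F}),\qquad G_i^*=\sup_{F\in\mathcal F}G_{i,F}.$$
Neither $I_i=I(\mu_{i,F})$ nor its empirical version depends on $F$. A split is *$\tau$-suboptimal* at $i$ if $G_{i,F}<G_i^*-\tau$, and *$\tau$-optimal* otherwise.

Throughout, $\delta\in(0,1)$, $\lambda(x)=\ln(e/x)$, and $C$ denotes an absolute constant that may change from line to line.

**Definition 1.** For $x\in(0,1]$ and $\varepsilon\in(0,\frac12]$, define $\kappa(x)$ and $\Lambda_\varepsilon$ as follows.

| | Gini | Entropy | Kearns–Mansour |
|---|---|---|---|
| $\kappa(x)$ | $1$ | $\ln(e/x)$ | $1/x$ |
| $\Lambda_\varepsilon$ | $1$ | $1$ | $\ln(e/\varepsilon)$ |

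The *load* of a table at accuracy $\varepsilon$ is
$$\rho_\varepsilon(\mu)=\bigl(G(\mu)+\varepsilon\bigr)\,\kappa\bigl(I(\mu)+\varepsilon\bigr).$$

In each case $\kappa$ is nonincreasing, $x\kappa(x)$ is nondecreasing, and $\kappa(1)=1$. Hence
$$\varepsilon\le\rho_\varepsilon\le1,\qquad\text{and}\qquad G\,\kappa(I)\le\rho_\varepsilon\quad\text{if }I>0.\tag{1}$$
For the last inequality, use $\kappa(I)\le\kappa(I+\varepsilon)(I+\varepsilon)/I$ and $G\le I$.

## IV. Confidence Bounds for Split Functions

Both bounds in this section come from moving the true table to the empirical one along a segment in square-root coordinates. In these coordinates all three criteria have bounded gradients, and no separate treatment of the bias is needed.

### A. Bound for a fixed split

We begin with the setting of Theorems 1–3 of [1], where the method gives small explicit constants.

**Theorem 1.** *Fix $F\in\mathcal F$ and a node $i$ holding $m$ i.i.d. examples. With probability at least $1-\delta$,*
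$$\bigl|D(\widehat\mu_{i,F})-D(\mu_{i,F})\bigr|\le4\sqrt{\frac vm\ln\frac8\delta},$$
*where $v=\frac13$ for the Gini index and $v=\frac14$ for the other two criteria.*

*Proof.* See Appendix A.

This halves the Kearns–Mansour width of [1] and removes the factor $\ln m$ from its entropy width. It is also smaller than its Gini width $\sqrt{(8/m)\ln(2/\delta)}+4/\sqrt m$ for all $m$ and $\delta$.

### B. Bound for all splits

The next bound holds for all thresholds at once and shrinks with the load. Since it accepts the empirical load, a learner can check its hypothesis. Let
$$n(r,\varepsilon,\delta)=\frac{Kr}{\varepsilon^2}\,\ln\frac{e\,d\,\Lambda_\varepsilon\,\lambda(r)}{\delta}.$$

**Theorem 2.** *There is an absolute constant $K\ge1$ with the following property. Let node $i$ hold $m$ i.i.d. examples. With probability at least $1-\delta$, simultaneously for all $F\in\mathcal F$, $\varepsilon\in(0,\frac12]$ and $r\in(0,1]$, the conditions*
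$$m\ge n(r,\varepsilon,\delta),\qquad\min\{\rho_\varepsilon(\mu_{i,F}),\,\rho_\varepsilon(\widehat\mu_{i,F})\}\le r$$
*imply*
$$|\widehat G_{i,F}-G_{i,F}|\le\frac\varepsilon4,\qquad\frac12\le\frac{\rho_\varepsilon(\widehat\mu_{i,F})}{\rho_\varepsilon(\mu_{i,F})}\le2.$$

*Proof.* See Appendix B.

Taking $r=1$ gives a uniform width $C\sqrt{\ln(ed/\delta)/m}$ for the Gini index and the entropy. Small gains are estimated more accurately. For the Gini index, put $L=\ln(ed\ln(em)/\delta)$, and take $\varepsilon=(2K\widehat G_{i,F}L/m)^{1/2}+2KL/m$ and $r=\widehat G_{i,F}+\varepsilon$. Then, for all $F$,
$$|\widehat G_{i,F}-G_{i,F}|\le C\left(\sqrt{\frac{\widehat G_{i,F}\,L}{m}}+\frac Lm\right).$$
Both consequences are trivial when the required $\varepsilon$ exceeds $\frac12$.

## V. Amortized Confidence Tree Algorithm

Fix $\tau\in(0,\frac12]$ and write $\Lambda=\Lambda_\tau$. The load of node $i$ is
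$$\rho_i=(G_i^*+\tau)\,\kappa(I_i+\tau)\in[\tau,1].$$
The learner does not know $\rho_i$, so it tries the guesses in $R=\{1,\frac12,\frac14,\dots\}\cap[\tau,1]$ from the smallest upward. Guess $r$ has failure probability and sample size
$$\delta_r=\frac{\delta\,r}{128\Lambda},\qquad m_r=\lceil n(r,\tau,\delta_r)\rceil.$$
The sizes $m_r$ increase strictly with $r$. Indeed, doubling $r$ doubles the factor in front of the logarithm, while the logarithm exceeds $5$ and drops by at most $\ln4$.

**Algorithm 1 (Amortized C-Tree).** Start with a single leaf. For $t=1,2,\dots$:

1. Add $(\boldsymbol X_t,Y_t)$ to the sample of the leaf $i$ that it reaches.
2. If this sample now has size $m_r$ for some $r\in R$:
   - compute $\widehat F\in\arg\max_{F\in\mathcal F}\widehat G_{i,F}$;
   - if $\rho_\tau(\widehat\mu_{i,\widehat F})\le r$, split $i$ using $\widehat F$ and give both children empty samples.

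The rule uses neither the depth nor the time. By (1), the test succeeds at $r=1$ at the latest.

Let $T_\infty$ be the infinite tree grown from the whole stream, and let $M_i$ be the number of examples that node $i$ collects as a leaf. For an example $\boldsymbol X$ independent of the stream, the expected cost of the first $h$ nodes on its path is
$$W_h=\mathbb E\sum_{i:\ \mathrm{depth}(i)<h}\mathbb I\{\boldsymbol X\to i\}\,M_i.$$

**Theorem 3.** *For each of the three criteria and every distribution, Algorithm 1 has the following properties.*

*(a) The probability that $\boldsymbol X$ is routed via a $\tau$-suboptimal split anywhere in $T_\infty$ is at most $\delta$. Even the expected number of such splits on its path is at most $\delta$.*

*(b) Every node satisfies $M_i\le C\tau^{-2}\ln(ed\Lambda/\delta)$. Given the history up to its creation, the expectation of $M_i$ is at most*
$$C\,\frac{\rho_i}{\tau^2}\,\ln\frac{ed\Lambda}{\delta\rho_i}.$$

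*(c) For every $h\ge1$,*
$$W_h\le C\left(\frac1{\tau^2}+\frac{h\,\kappa(\tau)}{\tau}\right)\ln\frac{ed\Lambda\min\{h,1/\tau\}}{\delta}.$$

*Proof.* See Appendix C.

Part (a) passes to every pruning of $T_\infty$. In particular, it gives the conclusion of [1, Theorem 4] at every time, including times chosen from the data.

**Remark 1.** C-Tree also splits early when one candidate is far ahead, and this option can be kept. Run Algorithm 1 with $\delta/2$. In parallel, run any test that, at a leaf of depth $h$, commits to a non-optimal split with probability at most $\delta/(2(h+1)(h+2))$. Split as soon as either test succeeds. Theorem 3 still holds, as shown at the end of Appendix C.

## VI. Lower Bounds for Split Selection

A *split rule* reads i.i.d. examples, stops at a stopping time $M$, and outputs a split. It may be randomized and may use any estimator. It is *correct* if, under every distribution, it outputs a $\tau$-suboptimal split with probability at most $\delta$. The root lies on every path, so any learner with guarantee (a) uses a correct rule at the root.

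Call a learner *leafwise* if each leaf, given the history up to its creation, applies to its subsequent examples a rule that is correct for all distributions on its region. This is the design of Hoeffding trees and C-Tree. Algorithm 1 is leafwise by (7) below.

**Theorem 4.** *There are absolute constants $c_0,\tau_0>0$ such that the following holds when $d\ge2$, $\delta\le\frac18$, $\tau\le\tau_0$, and $\mathcal F$ contains all threshold tests.*

*(a) For each criterion and each $g\in[0,\frac1{16}]$, there is a distribution with balanced labels and best gain $g$ on which every correct rule has*
$$\mathbb EM\ge c_0\,\frac{g+\tau}{\tau^2}\ln\frac d\delta.$$

*(b) For the Kearns–Mansour index, there is a distribution on which every correct rule has $\mathbb EM\ge c_0\tau^{-2}\ln(d\Lambda/\delta)$.*

*(c) For every leafwise learner and every $h\ge1$, some distribution forces*
$$W_h\ge c_0\left(\frac1{\tau^2}+\frac{h\kappa(\tau)}\tau\right)\ln\frac d\delta\qquad\text{(Gini, Kearns–Mansour)},$$
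$$W_h\ge c_0\left(\frac1{\tau^2}+\frac h\tau\right)\ln\frac d\delta+c_0\,\frac{h\kappa(\tau)}\tau\ln\frac1\delta\qquad\text{(entropy)}.$$

*Proof.* See Appendix D.

By (a) with $g=\frac1{16}$ and by (b), the worst-case cost in Theorem 3(b) is optimal in $\tau$, $d$ and $\delta$ for all three criteria, among all learners. Up to a constant factor, certifying an infinite tree costs no more per leaf than certifying its root.

By (c), Theorem 3(c) is optimal among leafwise learners up to logarithmic factors. It is optimal up to a constant for the Gini index when $\min\{h,1/\tau\}\le d/\delta$, and for all three criteria when $\delta\le1/(dh\Lambda)$.

## VII. Conclusions and Future Work

The noise in a gain estimate and the progress made by a split are governed by the same quantity. This removes depth and time from the confidence analysis of streaming trees. For the Gini index and the entropy, it also lowers the amortized cost of a split on long paths from about $\tau^{-2}$ to about $\tau^{-1}$.

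We have not optimized $K$. The value our proof gives is large, and we make no claim about empirical performance. It remains open to close the logarithmic gap between Theorems 3(c) and 4(c) in all parameter ranges, and to decide whether sharing information across leaves can lower the path cost. Extensions to many classes and to drifting streams are also left open.

## Appendix A: Proof of Theorem 1

We use Okamoto's inequality [20], also stated as [1, Lemma 3]. If $B$ is binomial with parameters $(m,p)$, then
$$\mathbb P\bigl(|\sqrt B-\sqrt{mp}|>\sqrt x\bigr)\le2e^{-x}\qquad(x>0).\tag{2}$$

For a table $\mu$, let
$$w_k=\mu_{k0}+\mu_{k1},\qquad s_y=\mu_{0y}+\mu_{1y},\qquad\pi_{y|k}=\frac{\mu_{ky}}{w_k},\qquad\pi_y=\frac{s_y}{s_0+s_1}.$$
Differentiating with respect to a positive cell $c=(k,y)$ gives
$$\partial_cI=\ell(\pi_y),\qquad\partial_cD=\ell(\pi_{y|k}).\tag{3}$$
Here $\ell(p)$ equals $2(1-p)^2$ for the Gini index, $\frac12\ln\frac1p$ for the entropy, and $\frac12\sqrt{(1-p)/p}$ for the Kearns–Mansour index.

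Since $\ln(1/p)\le(1-p)/\sqrt p$, the second of these functions is at most the third. As $\Phi(p)=p\ell(p)+(1-p)\ell(1-p)$, it follows that $H_{1/2}\le Q$.

Given tables $\nu^0$ and $\nu^1$, define
$$u_c=\sqrt{\nu^1_c}-\sqrt{\nu^0_c},\qquad\nu_c^s=\bigl(\sqrt{\nu_c^0}+su_c\bigr)^2,\qquad0\le s\le1.$$
By convexity $\nu_c^s\le(1-s)\nu^0_c+s\nu_c^1$, so $\nu^s$ is a table. On $0<s<1$ each cell is either always zero or always positive. Each $\Psi\in\{I,D,G\}$ is therefore continuous along the path and smooth in its interior, with
$$\frac{d}{ds}\Psi(\nu^s)=2\sum_{c:\ \nu_c^s>0}\sqrt{\nu_c^s}\;\partial_c\Psi(\nu^s)\,u_c.\tag{4}$$

Consider $p\ell(p)^2+(1-p)\ell(1-p)^2$ for $0<p<1$. It equals $\frac14$ for the Kearns–Mansour index, and hence is at most $\frac14$ for the entropy. For the Gini index it equals $4x(1-3x)\le\frac13$, where $x=p(1-p)$. Since also $\ell(1)=0$, every table satisfies $\sum_c\mu_c(\partial_cD)^2\le v$.

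By (4) and the Cauchy–Schwarz inequality, $|D(\nu^1)-D(\nu^0)|\le2\sqrt v\,\|u\|_2$. Take $\nu^0=\mu_{i,F}$ and $\nu^1=\widehat\mu_{i,F}$. Applying (2) to the four cells gives $\|u\|_2\le2\sqrt{\ln(8/\delta)/m}$ with probability at least $1-\delta$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 1.** *For every table with $I>0$ and every positive cell $c$,*
$$\mu_c(\partial_cG)^2\le8\,G\,\kappa(I),\qquad\mu_c(\partial_cI)^2\le8\,I\,\kappa(I).$$

*Proof.* Let $c=(k,y)$. For the entropy and the Kearns–Mansour index, $I\le Q(\pi_y)\le\sqrt{\pi_y}$, so $\pi_y\ge I^2$. This gives $\ell(\pi_y)\le2\kappa(I)$, which holds trivially for the Gini index too. Since $I=\sum_ys_y\ell(\pi_y)$, we get $\mu_c\ell(\pi_y)^2\le2I\kappa(I)$. This proves the second inequality. We prove the first for each criterion in turn.

*Gini index.* Here $G=2\sum_kw_k(\pi_{y|k}-\pi_y)^2$ and $|\ell'|\le4$. Hence
$$\mu_c(\partial_cG)^2\le16w_k(\pi_{y|k}-\pi_y)^2\le8G.$$

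*Entropy.* Let $\psi(z)=z\ln z-z+1\ge0$ and $z_{ky}=\pi_{y|k}/\pi_y$. Summing over nonempty rows,
$$2G=\sum_{k,y}w_k\pi_y\,\psi(z_{ky}),\qquad\text{while}\qquad4\mu_c(\partial_cG)^2=w_k\pi_y\,z_c\ln^2z_c.$$
We claim that $z\ln^2z\le(2+\max\{0,\ln z\})\psi(z)$.

- For $z\le1$, the function $2\psi(z)-z\ln^2z$ vanishes at $1$ and has derivative $-\ln^2z\le0$, so it is nonnegative.
- For $z=e^x\ge1$, the claim rearranges to $e^{-x}\ge(2-x)/(2+x)$, which is $\tanh(x/2)\le x/2$.

Since $z_c\le1/\pi_y\le I^{-2}$, the claim gives $\mu_c(\partial_cG)^2\le G\ln(e/I)$.

*Kearns–Mansour index.* Let $\Delta_k=\sqrt{\mu_{k0}/s_0}-\sqrt{\mu_{k1}/s_1}$. Expanding the squares gives $G=\frac I2(\Delta_0^2+\Delta_1^2)$. By (3),
$$\mu_c(\partial_cG)^2=\tfrac14s_{1-y}\Delta_k^2\le\frac G{2I}.\qquad∎$$

**Lemma 2.** *With probability at least $1-\delta$, the following holds for every threshold test and every cell of its table. If the cell has true mass $x$ and empirical mass $\widehat x$, and $\bar x=\max\{x,\widehat x\}>0$, then*
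$$\bigl(\sqrt{\widehat x}-\sqrt x\bigr)^2\le\frac{16}m\ln\frac{192\,d\,\lambda(\bar x)^2}{\delta}.$$

*Proof.* The cells form $4d$ families indexed by $\theta$, namely $\{X_a\le\theta,Y=y\}$ and $\{X_a>\theta,Y=y\}$. Let $Z=X_a$ in the first case and $Z=-X_a$ in the second, and set $Z=+\infty$ when $Y\ne y$. The cells of a family are then sets $\{Z\le z\}$ or increasing limits of such sets, and the inequality passes to these limits.

By the quantile transform, it suffices to treat $m$ uniform points in $[0,1]$ and the intervals $[0,x]$, with failure probability $\delta/(4d)$. Let $N(x)$ count the points in $[0,x]$, so that $\widehat x=N(x)/m$. For $j\ge0$ put
$$N_j=N(2^{-j}),\qquad L_j=\ln\frac{16d(j+1)(j+2)}\delta.$$

The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [21] states that an empirical distribution function of $n$ i.i.d. points has uniform error above $\eta$ with probability at most $2e^{-2n\eta^2}$. Apply it, conditionally on $N_j$, to the points in $[0,2^{-j}]$, and apply (2) to $N_j$. Except with probability $\sum_j4e^{-L_j}=\delta/(4d)$, we have for all $j$
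$$\sup_{0\le b\le1}|N(b2^{-j})-bN_j|\le\sqrt{N_jL_j/2},\qquad\bigl|\sqrt{N_j}-\sqrt{m2^{-j}}\bigr|\le\sqrt{L_j}.$$

Write $x>0$ as $b2^{-j}$ with $b\in(\frac12,1]$, and set $L(x)=L_j$. This is nonincreasing in $x$. Dividing the first inequality by $\sqrt{bN_j}$ shows that $|\sqrt{N(x)}-\sqrt{bN_j}|\le\sqrt{L_j}$, which also holds if $N_j=0$. Together with the second inequality, this gives
$$\bigl|\sqrt{N(x)/m}-\sqrt x\bigr|\le2\sqrt{L(x)/m}.\tag{5}$$

If $x\ge\widehat x/4$, then $L(x)\le L(\bar x/4)$. If $x<\widehat x/4$, apply (5) at $x'=\widehat x/4$. Since $N(x')/m\ge\widehat x$, this yields $\frac12\sqrt{\widehat x}\le2\sqrt{L(\bar x/4)/m}$. In both cases
$$(\sqrt{\widehat x}-\sqrt x)^2\le16L(\bar x/4)/m.$$
Finally, the index $j$ of $\bar x/4$ satisfies $j+1\le3\lambda(\bar x)$ and $j+2\le4\lambda(\bar x)$. ∎

*Proof of Theorem 2.* Work on the event of Lemma 2, and fix $F,\varepsilon,r$ satisfying the hypotheses. In this proof $C$ does not depend on $K$. Put $L=\ln(ed\Lambda_\varepsilon\lambda(r)/\delta)\ge1$, so that $rL/m\le\varepsilon^2/K$.

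Let $\nu^0$ be one of $\mu_{i,F},\widehat\mu_{i,F}$ with load at most $r$, and let $\nu^1$ be the other. Write $G_s,I_s,\rho_s$ for the gain, impurity and load along the path of Appendix A. If a label is absent from both tables, then $G_s=I_s=0$ throughout and there is nothing to prove. Otherwise $I_s>0$ for $0<s<1$.

Let $\beta=(I_0+\varepsilon)/\varepsilon\ge1$. Let $s^*\in[0,1]$ be maximal such that
$$|G_s-G_0|\le\varepsilon/4\quad\text{and}\quad|I_s-I_0|\le\beta\varepsilon/4\qquad\text{for all }s\le s^*.\tag{6}$$
On this interval, $G_s+\varepsilon$ and $I_s+\varepsilon$ lie between $\frac34$ and $\frac54$ times their initial values. The monotonicity of $\kappa(x)$ and $x\kappa(x)$ then gives $\frac35\le\rho_s/\rho_0\le\frac53$. So it suffices to show that $s^*=1$.

Fix $0<s<s^*$ and a positive cell $c$. Put $x=\nu^s_c$ and $\bar x=\max\{\nu_c^0,\nu_c^1\}\ge x$, and let
$$z=x\cdot\max\bigl\{(\partial_cG)^2,\ (\partial_cI)^2/\beta^2\bigr\},$$
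with derivatives taken at $\nu^s$. By (1), $G_s\kappa(I_s)\le\rho_s$. Also
$$I_s\kappa(I_s)\le(I_s+\varepsilon)\kappa(I_s+\varepsilon)\le\frac{I_s+\varepsilon}{\varepsilon}\,\rho_s\le\tfrac54\beta\rho_s.$$
Lemma 1 therefore gives $z\le Cr$. We claim that $zu_c^2\le(\varepsilon/40)^2$ if $K$ is large enough. There are four cases.

1. *Gini or entropy, $x\ge r^2$.* Then $\lambda(\bar x)\le2\lambda(r)$. Lemma 2 gives $u_c^2\le CL/m$, so $zu_c^2\le CrL/m$.

2. *Gini or entropy, $x<r^2$.* Both $\pi_y$ and $\pi_{y|k}$ are at least $x$, so (3) gives $z\le4x\lambda(x)^2$. Lemma 2 gives $u_c^2\le CL\lambda(x)/m$. Since $x\lambda(x)^3\le C\sqrt x\le Cr$, again $zu_c^2\le CrL/m$.

3. *Kearns–Mansour, $\bar x\ge(\varepsilon/120)^2$.* Then $\lambda(\bar x)\le C\Lambda_\varepsilon$. Lemma 2 gives $u_c^2\le CL/m$, so $zu_c^2\le CrL/m$.

4. *Kearns–Mansour, $\bar x<(\varepsilon/120)^2$.* Lemma 1 gives $z\le8$, and $u_c^2\le\bar x$. Hence $zu_c^2\le(\varepsilon/40)^2$.

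Choosing $K\ge1600C$ proves the claim. Summing over at most four cells in (4), we obtain $|dG_s/ds|\le\varepsilon/5$ and $|dI_s/ds|\le\beta\varepsilon/5$ on $(0,s^*)$. Both inequalities in (6) are thus strict at $s^*$, and continuity forces $s^*=1$. ∎

## Appendix C: Proof of Theorem 3

Index nodes by their binary addresses. Let $\mathcal H_i$ be the history up to the creation of node $i$, let $P_i$ be the probability of its region, and let $F_i$ be its split. The quantities $P_i,I_i,G_i^*,\rho_i$ are determined by $\mathcal H_i$.

Nodes with $P_i=0$ almost surely receive no examples, and we omit them. Every other node is almost surely split, so the $P_i$ sum to one at each depth.

The creation of $i$ is a stopping time. Given $\mathcal H_i$, the later examples falling in its region are therefore i.i.d. from the conditional distribution on that region. We apply Theorem 2 to the first $m_r$ of them, whether or not $i$ is still a leaf when they arrive.

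**Step 1: one node.** Let $r_i$ be the smallest element of $R$ that is at least $\min\{1,2\rho_i\}$. Since $\rho_i\ge\tau$, we have $\rho_i\le r_i\le4\rho_i$.

Let $E_i$ be the event that the conclusion of Theorem 2 holds at sample size $m_r$ and level $\delta_r$ for every $r\in R$ with $r\le r_i$. Summing a geometric series,
$$\mathbb P(E_i^c\mid\mathcal H_i)\le\frac{2r_i\,\delta}{128\Lambda}\le\frac{\delta\rho_i}{16\Lambda}.\tag{7}$$

Suppose that $E_i$ holds. All true tables have load at most $\rho_i\le r_i$. At size $m_{r_i}$, all empirical loads are then at most $\min\{1,2\rho_i\}\le r_i$. So the node is split at some guess $r\le r_i$. In particular, the larger guesses, which have larger failure probabilities, are never used.

At the guess $r$ where the split occurs, every $F$ has empirical load at most $r$, because $\widehat F$ maximizes the empirical load. All gains are then estimated within $\tau/4$. Hence
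$$M_i\le m_{r_i}\quad\text{and}\quad G_{i,F_i}\ge G_i^*-\tau/2\qquad\text{on }E_i.\tag{8}$$

Put $A=ed\Lambda/\delta\ge e$ and $f(x)=x\ln(A/x)$. Since $\lambda(r)\le1/r$, we have $m_r\le Cf(r)/\tau^2$ for all $r\in R$. Always $M_i\le m_1$, and by (7) and (8),
$$\mathbb E[M_i\mid\mathcal H_i]\le m_{r_i}+\rho_im_1\le Cf(\rho_i)/\tau^2.\tag{9}$$
This proves (b).

**Step 2: the loads are summable.** Define the potential
$$V(x)=\int_0^x\kappa(y+\tau)\,dy,\qquad0\le x\le\tfrac12.$$
It is concave, and $0\le V\le\int_\tau^1\kappa\le2\Lambda$.

Let $i0$ and $i1$ be the children of $i$. Their impurities, weighted by $P_{ik}/P_i$, average to $I_i-G_{i,F_i}$. By Jensen's inequality and the monotonicity of $\kappa$,
$$P_iV(I_i)-\sum_kP_{ik}V(I_{ik})\ \ge\ P_i\bigl(V(I_i)-V(I_i-G_{i,F_i})\bigr)\ \ge\ P_i\,G_{i,F_i}\,\kappa(I_i+\tau).$$
The left side telescopes over any number of levels. So, whichever splits are chosen,
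$$\sum_{i\in T_\infty}P_i\,G_{i,F_i}\,\kappa(I_i+\tau)\le2\Lambda.\tag{10}$$

Call $i$ *critical* if $G_i^*>\tau$. This property is determined by $\mathcal H_i$. At a critical node, $G_i^*-\tau/2\ge(G_i^*+\tau)/4$. Gains are nonnegative and $\mathbb P(E_i\mid\mathcal H_i)\ge\frac12$, so (8) gives
$$\mathbb E\bigl[G_{i,F_i}\,\kappa(I_i+\tau)\mid\mathcal H_i\bigr]\ge\rho_i/8.$$
Taking expectations term by term in (10), we obtain
$$\mathbb E\sum_{i\text{ critical}}P_i\,\rho_i\le16\Lambda.\tag{11}$$

**Step 3: proof of (a).** A $\tau$-suboptimal split can occur only at a critical node, and by (8) only when $E_i$ fails. By (7) and (11), the expected number of such splits on the path of $\boldsymbol X$ is at most
$$\mathbb E\sum_{i\text{ critical}}P_i\,\frac{\delta\rho_i}{16\Lambda}\le\delta.$$

**Step 4: proof of (c).** For the Kearns–Mansour index $\kappa(\tau)=1/\tau$, and (c) follows from $W_h\le hm_1$.

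For the other two criteria $\Lambda=1$. A node that is not critical has $\rho_i\le2\tau\kappa(\tau)$. By (11),
$$\mathbb E\sum_{\mathrm{depth}(i)<h}P_i\rho_i\le S:=16+2h\tau\kappa(\tau).$$
The weights $P_i$ in this sum total $h$, and $f$ is concave and increasing on $(0,1]$. By (9) and Jensen's inequality,
$$W_h\le\frac{Ch}{\tau^2}\,f\bigl(\min\{1,S/h\}\bigr)\le\frac{CS}{\tau^2}\ln\bigl(A\min\{h,1/\tau\}\bigr).$$
The last step uses $\min\{1,S/h\}\ge\max\{1/h,\tau\}$. This proves (c). ∎

*Proof of Remark 1.* The extra test can only decrease $M_i$, so (9) still holds. Intersect $E_i$ with the event that the extra test does not err. The intersection has conditional probability at least $1-\frac1{32}-\frac14\ge\frac12$, and (8) holds on it. So (11) and Step 4 are unchanged. In Step 3, Algorithm 1 contributes at most $\delta/2$, and the extra test contributes at most $\sum_{h\ge0}\delta/(2(h+1)(h+2))=\delta/2$. ∎

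## Appendix D: Proof of Theorem 4

**Lemma 3.** *Let $\delta\le\frac18$ and $N\ge2$. Let $\mathbb P_0,\dots,\mathbb P_N$ be distributions with bounded log-likelihood ratios, such that no split is $\tau$-optimal for two of $\mathbb P_1,\dots,\mathbb P_N$. Every correct rule satisfies the following.*

*(i) If $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\gamma$ for all $j$, then $\mathbb E_0M\ge\ln(1/\delta)/(6\gamma)$.*

*(ii) Suppose that $d\mathbb P_j/d\mathbb P_0=1+f_j$, where $|f_j|\le\frac12$, $\mathbb E_0f_j^2\le\gamma$, and $\mathbb E_0f_jf_k=0$ for $j\ne k$. Then $\mathbb E_0M\ge\ln(N/\delta)/(C\gamma)$.*

*Proof.* We may assume $\mathbb E_0M<\infty$.

(i) For some $j$, the event $E$ that the output is $\tau$-suboptimal for $\mathbb P_j$ has $\mathbb P_0(E)\ge\frac12$. Correctness gives $\mathbb P_j(E)\le\delta$.

By Wald's identity, the log-likelihood ratio of $\mathbb P_0$ to $\mathbb P_j$ at time $M$ has $\mathbb P_0$-expectation at most $\gamma\,\mathbb E_0M$. By the log-sum inequality on $E$ and its complement, this expectation is at least
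$$\mathbb P_0(E)\ln(1/\delta)-\ln2\ge\tfrac16\ln(1/\delta).$$

(ii) Since $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$, part (i) applies. It remains to prove $\mathbb E_0M\ge(\ln N)/(C\gamma)$ for $N\ge256$.

Let $n=\lfloor(\ln N)/(2\gamma)\rfloor$, and let $Z_j$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ on $n$ examples. Then $\mathbb E_0Z_j^2\le e^{n\gamma}\le\sqrt N$, and $\mathbb E_0Z_jZ_k=1$ for $j\ne k$. So the average of the $Z_j$ has mean one and variance at most $N^{-1/2}$.

Let $B=\{M\le n\}$, and let $B_j\subseteq B$ be the event that, in addition, the output is $\tau$-optimal for $\mathbb P_j$. The $B_j$ are disjoint. By the variance bound, correctness and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb P_0(B)&\le N^{-1/4}+\frac1N\sum_j\mathbb P_j(B)\\&\le N^{-1/4}+\delta+\frac1N\sum_jN^{1/4}\sqrt{\mathbb P_0(B_j)}\ \le\ \delta+2N^{-1/4}\ \le\ \frac58.\end{aligned}$$
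Thus $\mathbb E_0M\ge\frac38(n+1)\ge3(\ln N)/(16\gamma)$. ∎

In the constructions below, attributes are independent given $Y$. Each alternative changes the conditional law of one attribute and keeps the law of $Y$. Hence $\mathbb E_0[f_j\mid Y]=0$, and perturbations of different attributes are orthogonal. Gains of splits on unchanged attributes stay the same. Let $\sigma=1$ on $[0,\frac12]$ and $\sigma=-1$ on $(\frac12,1]$.

**Proof of (a).** Let $\Gamma(b)=\Phi(\frac12)-\Phi(\frac12+b)$. All three criteria have $\Phi'(\frac12)=0$ and $\Phi''\le-2$, and $\Phi''$ is bounded on $[\frac14,\frac34]$. Therefore
$$\Gamma(b')-\Gamma(b)\ge b'^2-b^2\quad(0\le b\le b'\le\tfrac12),\qquad\Gamma(b)\le Cb^2\quad(0\le b\le\tfrac14).$$
Choose $b\in[0,\frac14]$ with $\Gamma(b)=g$.

Under $\mathbb P_0$ the label is fair, and each attribute has conditional density $1+2b(2Y-1)\sigma(x)$ on $[0,1]$. Then $\mathbb P_0(Y=1\mid X_a)=\frac12+b\sigma(X_a)$. By concavity, the best threshold on each attribute is $\frac12$, with gain $g$.

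For $a=1,\dots,d$, let $\mathbb P_a$ replace $b$ by $b'=\sqrt{b^2+2\tau}$ on attribute $a$. The best gain becomes at least $g+2\tau$, so only splits on attribute $a$ are $\tau$-optimal. Moreover, for $\tau\le\frac1{128}$,
$$|f_a|\le4(b'-b)\le8\tau/b'\le\tfrac12.$$
Apply Lemma 3(ii) with $N=d$ and $\gamma=64\tau^2/(b^2+2\tau)\le C\tau^2/(g+\tau)$.

**Proof of (b).** We give each attribute about $\ln(1/\tau)$ tied thresholds, at geometrically spaced scales. Let $q$ be the largest integer with $2^{1-q}\pi/4\ge64\tau$, and put $\alpha_j=2^{j-q}\pi/4$ for $1\le j\le q$.

Under $\mathbb P_0$ the label is fair, and each attribute takes values in $\{1,\dots,q+1\}$. For $1\le j\le q$, set
$$\mathbb P_0(X_a\le j\mid Y=1)=\sin^2\alpha_j,\qquad\mathbb P_0(X_a\le j\mid Y=0)=\sin^2(\alpha_j+\pi/4).$$
A threshold whose two conditional probabilities are $\sin^2\alpha$ and $\sin^2\alpha'$, with $\alpha,\alpha'\in[0,\frac\pi2]$, has gain $\frac12(1-\cos(\alpha'-\alpha))$. So all nontrivial thresholds have the same gain.

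For each attribute $a$ and each even $j$ with $2\le j\le q-1$, define $\mathbb P_{a,j}$ by replacing $\alpha_j$ with $\alpha_j-4\tau$ in the law of $X_a$ given $Y=1$. The gain of thresholds in $[j,j+1)$ on attribute $a$ increases by at least $2\tau\sin(\pi/4)>\tau$. No other gain changes, so the sets of $\tau$-optimal splits are disjoint.

Given $Y=1$, the change moves mass at most $8\tau\alpha_j$ from the value $j$ to the value $j+1$. Under $\mathbb P_0$, the value $j$ has conditional mass
$$\sin^2\alpha_j-\sin^2(\alpha_j/2)=\sin(3\alpha_j/2)\sin(\alpha_j/2)\ge\alpha_j^2/4.$$
Likewise, the value $j+1$ has conditional mass at least $\alpha_{j+1}^2/4\ge\alpha_j^2/4$. Hence
$$|f_{a,j}|\le32\tau/\alpha_j\le\tfrac12,\qquad\mathbb E_0f_{a,j}^2\le256\tau^2.$$
Perturbations of the same attribute have disjoint supports, so they too are orthogonal. Apply Lemma 3(ii) with $N=d\lfloor(q-1)/2\rfloor$, which is at least $\max\{2,d\Lambda/C\}$ for small $\tau_0$.

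**Proof of (c).** Part (a) with $g=\frac1{16}$, applied at the root, gives a distribution with $W_h\ge\tau^{-2}\ln(d/\delta)/C$.

For the terms proportional to $h$, let $\boldsymbol X$ be uniform on $[0,1]^d$, and let $Y$ be independent of $\boldsymbol X$ with mean $\eta$. At every node of positive probability, $\boldsymbol X$ is conditionally uniform on a box. Rescaling the coordinates turns the conditional distribution into the original one and preserves the class of threshold tests. So a lower bound on $\mathbb EM$ for this distribution holds at every node of a leafwise learner, and $W_h$ is at least $h$ times that bound. We use three values of $\eta$.

*All criteria.* Take $\eta=\frac12$. This is the case $g=0$ of part (a), and gives $\mathbb EM\ge\tau^{-1}\ln(d/\delta)/C$.

*Kearns–Mansour index.* Choose $\eta\le\frac12$ with $Q(\eta)=40\tau$, so that $\eta\le C\tau^2$. Let $f_a=\frac12Y\sigma(X_a)$. Under $\mathbb P_a$, the threshold $\frac12$ on attribute $a$ has gain
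$$Q(\eta)\Bigl(1-\sqrt{3/8}-\sqrt{1/8}\Bigr)>\tau,$$
while splits on other attributes have gain zero. Lemma 3(ii) with $\gamma=\eta/4$ gives $\mathbb EM\ge\tau^{-2}\ln(d/\delta)/C$.

*Entropy.* Choose $\eta\le\frac12$ with $H_{1/2}(\eta)=4\tau$, so that $\eta\le C\tau/\kappa(\tau)$. Under $\mathbb P_a$, let the law of $X_a$ given $Y=1$ be the equal mixture of the uniform laws on $[0,1]$ and $[0,\eta]$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\eta\ln2$.

Consider the test $X_a\le\eta$ under $\mathbb P_a$. One child has mass at most $2\eta$, so it contributes at most $\eta$ to $D$. The other has mass at most $\eta/2$ on label $1$ and at most $1-\eta/2$ on label $0$, so it contributes at most $H_{1/2}(\eta/2)$. The gain is therefore at least
$$H_{1/2}(\eta)-H_{1/2}(\eta/2)-\eta=(2-o(1))\,\tau\qquad(\tau\to0).$$
This exceeds $\tau$ for small $\tau_0$, while splits on other attributes have gain zero. Lemma 3(i) gives $\mathbb EM\ge\kappa(\tau)\ln(1/\delta)/(C\tau)$.

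For each criterion we have at most three lower bounds on $W_h$, and the largest is at least a third of their sum. This proves (c). ∎

## References

[1] R. De Rosa. Confidence decision trees via online and active learning for streaming (BIG) data. arXiv:1604.03278, 2016. Journal version with N. Cesa-Bianchi: *J. Artificial Intelligence Research* 60:1031–1055, 2017. Theorem numbers refer to the arXiv version.

[2] P. Domingos and G. Hulten. Mining high-speed data streams. *KDD*, 2000.

[3] G. Holmes, R. Kirkby and B. Pfahringer. Tie breaking in Hoeffding trees. *Workshop on Knowledge Discovery from Data Streams*, 2005.

[4] L. Rutkowski, L. Pietruczuk, P. Duda and M. Jaworski. Decision trees for mining data streams based on the McDiarmid's bound. *IEEE Trans. Knowledge and Data Engineering*, 2013.

[5] P. Matuszyk, G. Krempl and M. Spiliopoulou. Correcting the usage of the Hoeffding inequality in stream mining. *IDA*, 2013.

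[6] P.-H. Pham et al. MIST: Reliable streaming decision trees for online class-incremental learning via McDiarmid bound. arXiv:2605.11617, 2026.

[7] S. I. Amoukou, S. Mishra and M. Veloso. Correcting split selection in online decision trees via anytime-valid inference. *ICML*, 2026. arXiv:2605.31239.

[8] K. Köbschall, S. Buschjäger, S. Mücke, L. Hartung and S. Kramer. Efficient online decision trees with Rademacher bounds. arXiv:2612.18695, 2026.

[9] H. Ta and H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.

[10] R. Jin and G. Agrawal. Efficient decision tree construction on streaming data. *KDD*, 2003.

[11] M. Tiwari et al. MABSplit: Faster forest training using multi-armed bandits. *NeurIPS*, 2022.

[12] V. Mnih, C. Szepesvári and J.-Y. Audibert. Empirical Bernstein stopping. *ICML*, 2008.

[13] A. Bhattacharyya, S. Gayen, E. Price and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*, 2021.

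[14] J. M. Klusowski and P. M. Tian. Nonparametric variable screening with optimal decision stumps. *AISTATS*, 2021.

[15] Y. Zhao. An optimal uniform concentration inequality for discrete entropies on finite alphabets in the high-dimensional setting. *Bernoulli*, 2022.

[16] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *STOC*, 1996.

[17] D. P. Foster and R. A. Stine. α-investing: a procedure for sequential control of expected false discoveries. *J. Royal Statistical Society B*, 2008.

[18] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *J. Machine Learning Research*, 2016.

[19] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[20] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statistical Mathematics*, 1959.

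[21] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probability*, 1990.
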